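# A sharp threshold for the number of good observations in the Least Trimmed Squares model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Least Trimmed Squares (LTS) model of Berenguer-Rico, Johansen and Nielsen, $h$ of $n$ regression errors are normal and the others fall outside their realized range. We determine how small a known $h$ can be when the outliers are drawn i.i.d. from an unrestricted distribution, which may vary with $n$ and generate leverage points. The good observations have i.i.d. regressors of fixed dimension $p$, with a bounded standardized tenth moment. An estimator matching least squares on the good observations, uniformly over this model, exists if and only if
$$h/n^{2p/(2p+1)}\to\infty\qquad\text{and}\qquad |n-2h|\to\infty .$$
Otherwise no estimator has an error that is uniformly bounded in probability. In the location-scale case the threshold is $n^{2/3}$. Thus the proportion of outliers can tend to one, although it cannot equal one half. We also treat an approximately known $h$ and, in the location-scale case, non-normal errors.

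**Keywords:** Breakdown, Contamination, Leverage, List decoding, LTS, Minimax lower bound, Outliers.

## 1 Introduction

The Least Trimmed Squares (LTS) estimator of Rousseeuw (1984) fits least squares to the best fitting $h$ of $n$ observations. Berenguer-Rico, Johansen and Nielsen (2021), henceforth BJN, showed that it maximizes the likelihood when $h$ errors are normal and the other errors lie beyond the smallest and the largest of these. For the location-scale case, with a common outlier distribution $\mathsf G$ and $h/n\to\lambda>0$, they proved an oracle property: LTS has the same limit distribution as the average of the good observations. Their Theorem 5.1 allows any $\mathsf G$ but needs $\lambda>1/2$. Their Theorem 5.3 allows a smaller $\lambda$, but needs $\mathsf G$ to be smooth and sufficiently dispersed on any side where the outliers are as numerous as the good observations.

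We ask how far these results can be improved, by any estimator, if $\mathsf G$ is unrestricted. The usual breakdown argument suggests that $\lambda>1/2$ is final, since a majority of outliers can form a copy of the good sample (Rousseeuw and Leroy, 1987). In this model the argument fails. The outliers are i.i.d., so they can copy the shape of the good sample, but the size of the copy fluctuates by order $h^{1/2}$. The good observations are separated from the outliers, so they can be counted almost exactly. A copy is therefore exposed by its size.

The outliers can overcome this in two ways. First, if $n=2h$, they can all join one copy, whose size is then fixed. Second, they can form so many copies that one has the right size by chance. With $p$ regressors there is room for order $(n/h)^p$ overlapping copies, which suffices when $(n/h)^p$ is of order $h^{1/2}$.

Our main result is that these are the only obstacles. We assume normal good errors and i.i.d. good regressors with a bounded standardized tenth moment. If $|n-2h|\to\infty$ and $h/n^{2p/(2p+1)}\to\infty$, a constrained version of LTS has the oracle property uniformly in $\mathsf G$, including under arbitrary leverage. If either condition fails, no estimator has a uniformly bounded error. This lower bound lets $\mathsf G$ depend on $n$, and for $p\ge2$ it uses a categorical design.

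The closest work after BJN is Berenguer-Rico and Nielsen (2025), who extend the oracle property of LTS to regression, for a majority of good observations and under conditions on the regressors. For unrestricted contamination, Peng and Neykov (2026) study minimax rates as the outlier proportion approaches one half. Beyond one half, the standard approach is to report a list of candidates (Charikar et al., 2017; Karmalkar et al., 2019; Chen et al., 2025). A single consistent estimator is available for a vanishing good proportion if the errors are symmetric, or if the design is centred Gaussian and the outliers do not depend on it (d'Orsi et al., 2021). Those assumptions exclude one-sided outliers in a location model, as well as leverage points. We allow both, and rely instead on separation and on knowledge of $h$.

The model is stated in §2 and the estimator in §3. The upper and lower bounds are in §4, followed by a discussion in §5. Proofs are in Appendices A to C.

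*Notation:* $|\cdot|$ is the Euclidean norm or the size of a set, $\|\cdot\|$ is the spectral norm, and a prime denotes transposition. The positive constants $c,C$ may change from line to line. They depend only on $p$ and on the constant $K$ below.

## 2 The model

Fix $p\ge1$ and $K\ge p^5$. The investigator is given integers $h,w\ge1$ and knows that the number $h_\circ$ of good observations belongs to
$$H=\{h,\dots,h+w-1\},\qquad h+w-1\le n.$$
The case of a known number is $w=1$.

**Model 2.1.** *Let $y_i=\beta_\circ'x_i+\sigma_\circ\varepsilon_i$ for $i=1,\dots,n$, with $\beta_\circ\in\mathbb R^p$ and $\sigma_\circ>0$. Let $\zeta$ be a set of $h_\circ\in H$ indices.*

*For $i\in\zeta$, the pairs $(x_i,\varepsilon_i)$ are i.i.d. with law $\Pi\otimes\mathsf N(0,1)$. The matrix $\Sigma=\mathsf Ex_ix_i'$ is positive definite and $\mathsf E(x_i'\Sigma^{-1}x_i)^5\le K$.*

*For $j\notin\zeta$, the pairs $(x_j,\xi_j)$ are i.i.d. with an arbitrary law $\mathsf G$ on $\mathbb R^p\times(\mathbb R\setminus\{0\})$, independently of the good observations, and*
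$$\varepsilon_j=\xi_j+1_{(\xi_j>0)}\max_{i\in\zeta}\varepsilon_i+1_{(\xi_j<0)}\min_{i\in\zeta}\varepsilon_i .$$
*The parameters $\beta_\circ,\sigma_\circ,\zeta,\Pi,\mathsf G$ are unknown.*

Given the regressors, the errors follow Model 3.1 of BJN with $\mathsf G_j=\mathsf G(\cdot\,|x_j)$. With $x_i=1$ and $w=1$ we get the location-scale model of their §5.1.

For a set $S$ of indices, let $\hat\beta_S$ be the least squares estimator on $S$ and let $\hat\sigma_S^2$ be its average squared residual. The infeasible pair $(\hat\beta_\zeta,\hat\sigma^2_\zeta)$ is the oracle.

**Example 2.1.** LTS itself cannot handle a general $\mathsf G$ when $n\ge2h$. In the location-scale case, let $\xi_j$ be uniform on $(0,1)$ and let $h\to\infty$. Any $h$ outliers have sample variance at most $\sigma_\circ^2/4$. A sub-sample that is almost entirely good has a larger variance. Thus LTS retains a non-vanishing proportion of outliers, and it diverges with the largest good error.

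## 3 A constrained LTS estimator

The difficulty of the problem is measured by
$$\kappa=\frac{w\,(n/h)^p}{v^{1/2}},\qquad\text{where}\quad v=1+\min(h,|n-2h|). \tag{3.1}$$
For $\kappa<1$, define the tuning constants
$$t=\log(1/\kappa),\quad b=\Phi^{-1}(1-t/h),\quad L=h^{1/9},\quad \tau=h^{-2/9},\quad \delta=h^{-1/10}.$$

A candidate is a triple $\theta=(\beta,\sigma,A)$, where $\sigma>0$ and $A$ is an invertible $p\times p$ matrix. For a point $q=(x,y)$, let
$$z_\theta=Ax,\qquad r_\theta=(y-\beta'x)/\sigma,\qquad u_\theta=(z_\theta',r_\theta)'.$$
Write $q_i=(x_i,y_i)$. The candidate retains the set $S_\theta=\{i:|r_\theta(q_i)|\le b\}$.

**Definition 3.1.** *The candidate $\theta$, and the set $S_\theta$, are admissible if*

*(i) $h-3t\le|S_\theta|<h+w$;*

*(ii) no observation has $b-\delta\le|r_\theta|\le b+\delta$;*

*(iii) at most $h^{1/2}$ members of $S_\theta$ have $|r_\theta|>3b/4$;*

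*(iv) all members of $S_\theta$ have $|z_\theta|\le L$, and*
$$\Big\|\frac1h\sum_{i\in S_\theta}u_\theta(q_i)u_\theta(q_i)'-I\Big\|\le\tau,\qquad \frac1h\sum_{i\in S_\theta}|u_\theta(q_i)|^4\le 2K+7 .$$

Let $\hat S$ minimize $\hat\sigma^2_S$ over the admissible sets, with a fixed rule for ties. If there is no admissible set, use the full sample. The estimator is $\hat\beta=\hat\beta_{\hat S}$, $\hat\sigma=\hat\sigma_{\hat S}$.

Screening parameters by features of the data follows the approach of Davies (1995). Here, conditions (ii) to (iv) prevent a candidate from adjusting its count by moving slightly. Condition (i) then checks the count.

## 4 Asymptotic theory

### 4.1 Sequences of data generating processes

We let $n\to\infty$ with $p,K$ fixed, while $h,w$ and all parameters may depend on $n$. A statement holds *uniformly* if it holds along every sequence of parameters in Model 2.1. An estimator $(\tilde\beta,\tilde\sigma)$ has the *uniform oracle property* if, uniformly,
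$$h^{1/2}\Sigma^{1/2}(\tilde\beta-\hat\beta_\zeta)/\sigma_\circ\overset{\mathsf P}\to0,\qquad h^{1/2}(\tilde\sigma^2-\hat\sigma_\zeta^2)/\sigma_\circ^2\overset{\mathsf P}\to0, \tag{4.1}$$
$$h^{1/2}\Sigma^{1/2}(\tilde\beta-\beta_\circ)/\sigma_\circ\overset{\mathsf D}\to\mathsf N(0,I),\qquad \tilde\sigma/\sigma_\circ\overset{\mathsf P}\to1. \tag{4.2}$$
It has a *uniformly bounded error* if $\Sigma^{1/2}(\tilde\beta-\beta_\circ)/\sigma_\circ=\mathsf O_{\mathsf P}(1)$ uniformly. This is much weaker.

### 4.2 The main results

**Theorem 4.1.** *Consider Model 2.1 and suppose $\kappa\to0$. Then, uniformly, with probability tending to one, there is exactly one admissible set, it contains no outlier, and it omits at most $3t$ good observations. The estimator $(\hat\beta,\hat\sigma)$ has the uniform oracle property.*

For the lower bound we use a sub-model in which $\sigma_\circ=1$ and $\Pi$ is uniform on the $p$ coordinate vectors. This is a one-way layout, and for $p=1$ it is the location model. Define
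$$\mathcal R(D)=\inf_{\tilde\beta}\ \sup_{\beta_\circ,\zeta,\mathsf G}\ \mathsf P(|\tilde\beta-\beta_\circ|\ge D).$$
The infimum is over all estimators, which may be randomized and need not be equivariant.

**Theorem 4.2.** *In the above sub-model, the following hold for every $D>0$.*

*(a) For all $n\ge2h$ and all $w$,*
$$\mathcal R(D)\ge c\min(\kappa,1)\qquad\text{and}\qquad \mathcal R(D)\ge1-Ch^{1/2}(h/n)^p .$$

*(b) If $n=2h-k$ for a fixed integer $k\ge1$, then $\liminf_{h\to\infty}\mathcal R(D)\ge c_k$, where $c_k>0$ depends only on $k$.*

The two theorems match.

**Corollary 4.3.** *Consider Model 2.1 with $w=1$. The following are equivalent.*

*(i) Some estimator has the uniform oracle property.*

*(ii) Some estimator has a uniformly bounded error.*

*(iii) $h/n^{2p/(2p+1)}\to\infty$ and $|n-2h|\to\infty$.*

*The same holds, with $p=1$, in the location-scale model.*

There is no intermediate regime with a slower uniform rate of convergence. Moreover, if $h=\mathrm o(n^{2p/(2p+1)})$, Theorem 4.2(a) shows that the worst-case probability of an arbitrarily large error tends to one.

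### 4.3 Extensions

#### 4.3.1 An approximately known number of good observations

**Corollary 4.4.** *Consider Model 2.1 with $n\ge2h$ and any $w$. Then each of (i) and (ii) in Corollary 4.3 is equivalent to $\kappa\to0$. If $h/n\to\lambda\in(0,1/2)$, this condition is $w=\mathrm o(n^{1/2})$.*

In the $\epsilon$-contamination model of Huber (1964), the number of good observations fluctuates by order $n^{1/2}$. This is exactly the order of uncertainty at which a good minority can no longer be singled out uniformly.

#### 4.3.2 Non-normal errors

In the location-scale case with a limiting good proportion, normality can be replaced by the following conditions. They are contained in Assumption 5.1 of BJN.

**Assumption 4.1.** *The good errors are i.i.d. from a fixed law with mean zero, unit variance and support unbounded in both directions. Their order statistics satisfy*

*(i) $\varepsilon_{1:h}/\varepsilon_{h:h}\to-1$ in probability;*

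*(ii) for each $\gamma\in(0,1)$ there is $C_\gamma<1$ such that, with $k=\lfloor h^\gamma\rfloor$, both $\varepsilon_{k:h}/\varepsilon_{1:h}$ and $\varepsilon_{h-k:h}/\varepsilon_{h:h}$ are at most $C_\gamma+\mathrm o_{\mathsf P}(1)$.*

Let $\Lambda=h^{1/100}$. Call a closed interval of length $\ell>0$ *isolated* if

- it contains between $h-3\Lambda$ and $h$ observations;
- no observation is within $\ell/\Lambda^2$ of an endpoint;
- it has two closed sub-intervals, at least $\ell/\Lambda$ apart, each containing at least $h/\Lambda$ observations.

**Theorem 4.5.** *Consider the location-scale model with $w=1$ and good errors satisfying Assumption 4.1. Let $h/n\to\lambda\in(0,1)$ with $\lambda\ne1/2$. Then, uniformly in $\mathsf G$, an isolated interval exists with probability tending to one, and the mean and variance of the observations in any such interval satisfy (4.1) and (4.2).*

For $\lambda\ne1/2$, a change of estimator therefore removes all conditions on the outliers from Theorem 5.3 of BJN. The estimator does not use the law of the good errors.

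## 5 Discussion

*A common outlier distribution is needed.* Suppose each outlier has its own law $\mathsf G_j$, as in the likelihood theory of BJN. In the location model we can then fix the labels in Appendix B.1 so that $J=\lfloor n/h\rfloor$ clusters have exactly $h$ members. The same argument gives $\mathcal R(D)\ge1-1/J$, and the barrier at 50% returns. The model that BJN use for the likelihood and the model they use for asymptotics thus have very different limits.

*The role of the design.* For $p\ge2$, the lower bound combines clusters from different categories into $(n/h)^p$ candidate regressions. For any fixed design with an intercept, the bounds for $p=1$ still apply, as is seen by setting the slopes to zero and drawing all regressors from $\Pi$. We do not know the exact threshold for a known continuous design.

*Practical use.* The results describe what is statistically possible. The tuning constants were chosen to keep the proofs short, and we make no claim about the estimators in small samples. Corollary 4.4 also shows that a uniform guarantee for a good minority requires accurate outside information on its size.

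## A Proof of the upper bound

We show that every admissible set is cut out of the sample by one of $C(n/h)^p$ regions, which are fixed once the two extreme good observations are given. We then show that a wrong region is unlikely to contain the right number of observations.

### A.1 Counts

Let $\mathcal F$ be generated by the indices and values of the two good observations with the smallest and the largest error. Given $\mathcal F$, the other $h_\circ-2$ good observations are i.i.d., the outliers are i.i.d., and the two samples are independent. For $B\subset\mathbb R^{p+1}$, let
$$N(B)=|\{i:q_i\in B\}|,\qquad \nu(B)=\mathsf E\{N(B)|\mathcal F\},\qquad\bar\nu=\nu/h .$$
The measure $\bar\nu$ has total mass $n/h$.

Let $\mathcal C$ consist of the sets defined by at most four polynomial inequalities, weak or strict, of degree at most four. Its Vapnik–Chervonenkis dimension is finite and depends only on $p$.

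**Lemma A.1.** *There is an event $\mathcal E$ with $\mathsf P(\mathcal E|\mathcal F)\ge1-4/n$ on which*
$$|N(B)^{1/2}-\nu(B)^{1/2}|\le C(\log n)^{1/2}\qquad\text{for all }B\in\mathcal C.$$

*Proof.* We use the relative deviation inequalities of Vapnik and Chervonenkis; see Boucheron et al. (2005, Theorem 5.1). For the counting measure $N_m$ of $m$ i.i.d. points, with probability at least $1-2\alpha$, all $B\in\mathcal C$ satisfy
$$|N_m(B)-\mathsf EN_m(B)|^2\le4\max\{N_m(B),\mathsf EN_m(B)\}\log\{4\mathbb S(2m)/\alpha\}.$$
Here $\mathbb S$ is the shatter function of $\mathcal C$, which grows polynomially. Apply this to each of the two samples with $\alpha=1/n$. The extreme observations contribute equally to $N$ and $\nu$. Hence $|N-\nu|\le C\{(N+\nu)\log n\}^{1/2}$ on $\mathcal C$. Divide by $N^{1/2}+\nu^{1/2}$. □

**Lemma A.2.** *Let $B$ be fixed given $\mathcal F$. Let $X$ and $Y$ count the non-extreme good observations and the outliers in $B$. If $v\ge20$, $w\le W\le v/10$ and $m\ge1$, then*
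$$\mathsf P(|X+Y-h|\le W,\ h_\circ-2-X\ge m\,|\,\mathcal F)\le CW\{\min(m,v)\}^{-1/2}.$$

*Proof.* Given $\mathcal F$, the counts are independent binomials with $h_\circ-2$ and $n-h_\circ$ trials. For $0<k<M$, maximizing over the success probability $\pi$ and using Stirling's formula gives
$$\mathsf P\{\mathsf{Bin}(M,\pi)=k\}\le C\{\min(k,M-k)\}^{-1/2}. \tag{A.1}$$
We split the event in two.

If $X\ge v/4$, then $\min(X,h_\circ-2-X)\ge\min(v/4,m)$. Given $Y$, at most $3W$ values of $X$ are possible. Apply (A.1) to each.

If $X<v/4$, then $Y\ge h-W-v/4\ge v/2$. Further,
$$0\le n-h_\circ-Y=(n-2h)-(h_\circ-h)-(X+Y-h)+X .$$
Taking absolute values gives $n-h_\circ-Y\ge(v-1)-2W-v/4\ge v/2$. Given $X$, apply (A.1) to the at most $3W$ possible values of $Y$. □

### A.2 Feasible candidates

For the rest of Appendix A, suppose $\kappa\to0$. Then $v,h,t\to\infty$ and $w+t=\mathrm o(v^{1/2})$. For large $n$ we also have $n\le h^2$ and $t\le\log h$, so that $b^2\sim2\log h$. All statements below are for large $n$, where the required size does not depend on the parameters or on $\mathcal F$. Define
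$$R_\theta=\{|r_\theta|\le b,\ |z_\theta|\le L\},\qquad B_\theta=\{|r_\theta|\le b,\ |z_\theta|\le2L\},\qquad K_1=2K+8.$$
Call $\theta$ *feasible* if
$$|\bar\nu(R_\theta)-1|\le\tau,\qquad \bar\nu(R_\theta\cap\{|r_\theta|>3b/4\})\le2\tau^2, \tag{A.2}$$
$$\Big\|\int_{R_\theta}u_\theta u_\theta'\,d\bar\nu-I\Big\|\le2\tau,\qquad\int_{R_\theta}|u_\theta|^4\,d\bar\nu\le K_1. \tag{A.3}$$
Feasibility depends on the data only through $\mathcal F$.

**Lemma A.3.** *On $\mathcal E$, every admissible candidate is feasible.*

*Proof.* For admissible $\theta$, the observations in $R_\theta$ are exactly those in $S_\theta$. Thus $N(R_\theta)=h+\mathrm o(h^{1/2})$. Lemma A.1 gives $|N(B)-\nu(B)|\le C(h\log h)^{1/2}$ for all $B\in\mathcal C$ contained in $R_\theta$. This proves the first part of (A.2). Lemma A.1 and Definition 3.1(iii) bound the second quantity in (A.2) by $2h^{-1/2}\le2\tau^2$.

Let $f$ be a polynomial of degree at most four. Integrating over its level sets gives
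$$h^{-1}\Big|\int_{R_\theta}f\,d(N-\nu)\Big|\le C(h^{-1}\log h)^{1/2}\sup_{R_\theta}|f| .$$
On $R_\theta$ we have $|u_\theta|^2\le2L^2$. The bound is therefore $Ch^{-5/18}(\log h)^{1/2}=\mathrm o(\tau)$ for the entries of $u_\theta u_\theta'$, and $Ch^{-1/18}(\log h)^{1/2}=\mathrm o(1)$ for $|u_\theta|^4$. Now (A.3) follows from Definition 3.1(iv). □

The next lemma shows that feasible candidates with a large overlap are so close that the empty margin in Definition 3.1(ii) absorbs their difference. Let $d_0=1/(16K_1)$. We abbreviate the subscripts $\theta_1,\theta_2$ to $1,2$.

**Lemma A.4.** *Let $\theta_1,\theta_2$ be feasible with $d=\bar\nu(R_1\triangle R_2)\le d_0$. If $\theta_1$ is admissible, then $S_1=\{i:q_i\in B_2\}$.*

*Proof.* 1. *A first bound.* Both $u_1$ and $u_2$ are invertible linear functions of $q$, and
$$u_2=Tu_1,\qquad T=\begin{pmatrix}U&0\\ \gamma'&s\end{pmatrix},\qquad s=\sigma_1/\sigma_2>0, \tag{A.4}$$
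for a matrix $U$ and a vector $\gamma$. Let $V_j=\int_{R_1\cap R_2}u_ju_j'\,d\bar\nu$. By (A.3) and the Cauchy–Schwarz inequality,
$$\|V_j-I\|\le\eta,\qquad\text{where}\quad\eta=2\tau+(K_1d)^{1/2}\le1/2 .$$
Since $V_2=TV_1T'$, we get $\|T\|^2\le(1+\eta)/(1-\eta)\le3$. By symmetry $\|T^{-1}\|^2\le3$, and so $\|U^{-1}\|^2\le3$.

Next, $TT'-I=(V_2-I)-T(V_1-I)T'$ has norm at most $4\eta$. Its last column consists of $U\gamma$ and $|\gamma|^2+s^2-1$. Hence $|\gamma|\le7\eta$ and $|s-1|\le|s^2-1|\le4\eta+49\eta^2\le29\eta$. Thus, at every point,
$$|z_2|\le2|z_1|,\qquad|r_2-r_1|\le30\eta|u_1|. \tag{A.5}$$
The same holds with the indices exchanged.

2. *Improving the bound.* By (A.5), a point in $R_1\setminus R_2$ has $|z_1|>L/2$, or $|r_1|>3b/4$, or $30\eta|u_1|>b/4$. By (A.2), (A.3) and Markov's inequality,
$$\bar\nu(R_1\setminus R_2)\le16K_1L^{-4}+2\tau^2+K_1(120\eta/b)^4 .$$
The same bound holds for $R_2\setminus R_1$, and $L^{-4}=\tau^2$. Therefore
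$$\eta^2\le8\tau^2+2K_1d\le C\tau^2+C\eta^4/b^4 .$$
Since $\eta\le1/2$ and $b\to\infty$, we conclude that $\eta\le C\tau$.

3. *The margin.* On $R_1\cup B_2$ we have $\min(|u_1|,|u_2|)\le3L$. There, (A.5) gives $|r_1-r_2|\le C\tau L=Ch^{-1/9}<\delta$.

If $i\in S_1$, then $|r_1|<b-\delta$ and $|z_1|\le L$ at $q_i$, so $q_i\in B_2$. Conversely, if $q_i\in B_2$, then $|r_1|<b+\delta$, and the empty margin gives $i\in S_1$. □

The following counting argument is based on elemental subsets, as used in resampling algorithms (Fischler and Bolles, 1981; Rousseeuw and Leroy, 1987). It plays the role of the list size bound in Karmalkar et al. (2019).

**Lemma A.5.** *There is a set $\Theta$ of at most $C(n/h)^p$ feasible candidates, depending only on $\nu$, such that every feasible $\theta$ satisfies $\bar\nu(R_\theta\triangle R_{\theta^*})\le d_0$ for some $\theta^*\in\Theta$.*

*Proof.* Let $R^*_\theta=R_\theta\cap\{|u_\theta|\le C_1\}$. By (A.3), the matrix $\int_{R_\theta^*}z_\theta z_\theta'\,d\bar\nu$ is at least $(1-2\tau-K_1/C_1^2)I$. Fix $C_1$ so that its determinant is at least $3/4$.

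For a $p$-tuple of points, let $Z_\theta$ be the matrix whose columns are their $z_\theta$ values. Let $\mathcal T_\theta$ be the set of tuples in $(R^*_\theta)^p$ with $|\det Z_\theta|\ge1/2$. Expanding the determinant shows that
$$\int_{(R_\theta^*)^p}(\det Z_\theta)^2\,d\bar\nu^{\otimes p}=p!\,\det\int_{R_\theta^*}z_\theta z_\theta'\,d\bar\nu\ge\frac34 .$$
The left side is at most $(1+\tau)^p/4+C_1^{2p}\,\bar\nu^{\otimes p}(\mathcal T_\theta)$. Thus $\bar\nu^{\otimes p}(\mathcal T_\theta)\ge c$.

Let $\Theta$ be a maximal family of feasible candidates with pairwise disjoint sets $\mathcal T_\theta$. The total mass of $\bar\nu^{\otimes p}$ is $(n/h)^p$, so $|\Theta|\le C(n/h)^p$. Every feasible candidate shares a tuple with a member of $\Theta$.

Suppose that feasible $\theta_1,\theta_2$ share a tuple. Label them so that $s\le1$ in (A.4). For that tuple, $Z_1^{-1}$ and $Z_2$ have norm at most $C$. Also $U=Z_2Z_1^{-1}$, while the entries of $\gamma'Z_1$ are values of $r_2-sr_1$ and are bounded by $2C_1$. Hence $\|T\|\le C$.

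A point in $R_1\setminus R_2$ has $|u_2|>\min(b,L)=b$, and so $|u_1|>b/C$. By (A.3), $\bar\nu(R_1\setminus R_2)\le Cb^{-4}$. By (A.2), $\bar\nu(R_1\triangle R_2)\le2Cb^{-4}+2\tau\le d_0$. □

### A.3 The true candidate

Let $\theta_\circ=(\beta_\circ,\sigma_\circ,\Sigma^{-1/2})$, with corresponding sets $S_\circ,R_\circ,B_\circ$.

**Lemma A.6.** *Uniformly, with probability tending to one, $\theta_\circ$ is admissible, $S_\circ\subset\zeta$ and $|\zeta\setminus S_\circ|\le3t$.*

*Proof.* Since $b\delta\to0$, Mills' ratio gives $h\{1-\Phi(b+\delta)\}\sim t\to\infty$. With probability tending to one, the good errors therefore extend beyond both $b+\delta$ and $-b-\delta$. All outliers then have $|\varepsilon_j|>b+\delta$.

The number of good errors with $|\varepsilon_i|>b$ is binomial with mean $2t\{1+\mathrm o(1)\}$. It is at most $3t$ with probability tending to one, which gives Definition 3.1(i). The expected number in the margin is at most $4\delta h_\circ\varphi(b-\delta)=\mathrm O(\delta bt)=\mathrm o(1)$, which gives (ii). The expected number with $|\varepsilon_i|>3b/4$ is $h^{7/16+\mathrm o(1)}$, which gives (iii).

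For (iv), write $z_i,u_i$ for the values under $\theta_\circ$. First, $\mathsf P(\max_{i\in\zeta}|z_i|>L)\le h_\circ KL^{-10}\to0$. Next, for $i\in\zeta$ we have $\mathsf Eu_iu_i'=I$, $\mathsf E|u_i|^4\le2K+6$ and $\mathsf E|u_i|^8\le C$. By Chebyshev's inequality and $h_\circ/h=1+\mathrm o(h^{-1/2})$, the two normalized sums in (iv), taken over $\zeta$, are within $\mathsf O_{\mathsf P}(h^{-1/2})$ of $I$ and $\mathsf E|u_i|^4$. Removing at most $3t$ terms reduces the second sum and changes the first by $\mathsf O_{\mathsf P}(tL^2/h)=\mathrm o_{\mathsf P}(\tau)$. □

**Proof of Theorem 4.1.** Work on the intersection of $\mathcal E$ and the event in Lemma A.6. Suppose $\theta$ is admissible and $S_\theta\ne S_\circ$. Both $\theta$ and $\theta_\circ$ are feasible by Lemma A.3.

We must have $\bar\nu(R_\theta\triangle R_\circ)>d_0$. Otherwise Lemma A.4, applied to $(\theta,\theta_\circ)$ and to $(\theta_\circ,\theta_\circ)$, would show that both sets equal $\{i:q_i\in B_\circ\}$. By (A.2), $\bar\nu(R_\theta\cap R_\circ)\le1+\tau-d_0/2$. Since $R_\theta\cap R_\circ\in\mathcal C$, Lemma A.1 gives
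$$|S_\theta\cap\zeta|\le N(R_\theta\cap R_\circ)+3t\le(1-d_0/3)h .$$

By Lemmas A.4 and A.5, $S_\theta=\{i:q_i\in B_{\theta^*}\}$ for some $\theta^*\in\Theta$. Thus the event in Lemma A.2 occurs for $B=B_{\theta^*}$, with $W=w+3t+2$ and $m=d_0h/4$. Given $\mathcal F$, the probability that it occurs for some $\theta^*\in\Theta$ is at most
$$C(n/h)^p\,Wv^{-1/2}\le C\kappa\{1+\log(1/\kappa)\}\to0 .$$
So $S_\circ$ is the only admissible set, with probability tending to one.

On that event, $\hat S$ omits at most $3t$ good observations. These have $|z_i|\le L$ with probability tending to one, and $\max_{i\in\zeta}\varepsilon_i^2=\mathsf O_{\mathsf P}(\log h)$. The sums of $1$, $z_iz_i'$, $z_i\varepsilon_i$ and $\varepsilon_i^2$ over $\hat S$ and over $\zeta$ therefore differ by $\mathsf O_{\mathsf P}(tL^2)=\mathrm o_{\mathsf P}(h^{1/2})$. Since $h^{-1}\sum_{i\in\zeta}u_iu_i'\to I$ in probability, (4.1) follows. Lyapunov's Central Limit Theorem for $\sum_{i\in\zeta}z_i\varepsilon_i$ then gives (4.2). □

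## B Proof of the lower bound

### B.1 Many copies

Let $n\ge2h$ and $J=\lfloor n/h\rfloor$. Give observation $i$ a label $(g_i,j_i)$. Under a reference measure $\mathsf Q$ the labels are i.i.d., with independent components. The group $g_i$ is uniform on $\{1,\dots,p\}$. The cluster $j_i$ takes each value $1,\dots,J$ with probability $h/n$, and the value $J+1$ otherwise.

A vector $a\in\{1,\dots,J\}^p$ selects one cluster in each group. Let
$$\zeta_a=\{i:j_i=a_{g_i}\},\qquad\mathcal M=\{a:|\zeta_a|\in H\},\qquad\mathsf Q_a=\mathsf Q(\,\cdot\,|\,a\in\mathcal M).$$
Under $\mathsf Q$, the count $|\zeta_a|$ is $\mathsf{Bin}(n,h/n)$ for every $a$.

**Lemma B.1.** *Draw $a$ uniformly, and then draw the labels from $\mathsf Q_a$. For every $D>0$, we have $\mathcal R(D)\ge1-\mathsf E(1/|\mathcal M|)$.*

*Proof.* Let $\Gamma>2D$. Independently, draw centres $\mu_{gj}$ uniformly on $[2j\Gamma,(2j+1)\Gamma]$, and draw i.i.d. standard normal $\omega_1,\dots,\omega_n$. Let $x_i$ be the $g_i$-th coordinate vector. Put $\zeta=\zeta_a$ and $\beta_{\circ,g}=\mu_{g,a_g}$, and let
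$$\varepsilon_i=\omega_i\quad(i\in\zeta),\qquad\xi_i=\mu_{g_ij_i}-\beta_{\circ,g_i}+\omega_i\quad(i\notin\zeta).$$

Given $a$, $\zeta$ and the centres, the labels are independent. Inside $\zeta$ the groups are uniform, and outside $\zeta$ the labels are identically distributed. Hence the data follow the sub-model, with $\mathsf G$ determined by $a$ and the centres. We have thus defined a prior on the sub-model. An estimator within $D$ of $\beta_\circ$ recovers $a$, by assigning each coordinate to the nearest of the intervals.

Now let $\Gamma\to\infty$ with $n$ fixed. With probability tending to one, each $\xi_i$ has the sign of $j_i-a_{g_i}$. Then
$$y_i=\mu_{g_ij_i}+s_{g_ij_i}+\omega_i\qquad\text{for all }i,$$
where $s_{gj}$ equals $\max_{i\in\zeta}\omega_i$, zero or $\min_{i\in\zeta}\omega_i$ according as $j>a_g$, $j=a_g$ or $j<a_g$.

Given $a$, the labels and the $\omega_i$, the shifts $s_{gj}$ are fixed. They change the law of the centres by at most $\sum_{g,j}|s_{gj}|/\Gamma$ in total variation. So the joint law of $a$ and the data is within $\mathrm o(1)$, in total variation, of the law in which $y_i=\mu_{g_ij_i}+\omega_i$.

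Under the latter law, the data are independent of $a$ given the labels. Given the labels, $a$ is uniform on $\mathcal M$, because $\mathsf Q(a\in\mathcal M)$ does not depend on $a$. No rule recovers $a$ with probability above $\mathsf E(1/|\mathcal M|)$. □

We use three standard consequences of Stirling's formula for a binomial $X$ with variance $s^2$. Every point probability is at most $C/s$. If $\mathsf EX$ is an integer, then $\mathsf P(X=\mathsf EX)\ge c/(1+s)$. If $s$ exceeds an absolute constant, every integer within $5s$ of $\mathsf EX$ has probability at least $c/s$.

**Proof of Theorem 4.2(a).** The second bound follows from Lemma B.1, since
$$\mathsf E\frac1{|\mathcal M|}=\frac1{J^p}\sum_a\frac{\mathsf E_{\mathsf Q}\{1_{(a\in\mathcal M)}/|\mathcal M|\}}{\mathsf Q(a\in\mathcal M)}\le\frac1{J^p\,\mathsf P\{\mathsf{Bin}(n,h/n)=h\}}\le Ch^{1/2}(h/n)^p .$$

For the first bound, note that reducing $w$ reduces the model. We may therefore assume that $w\le v^{1/2}$, and that $w=1$ when $v$ is below a large absolute constant. This changes $\min(\kappa,1)$ by at most a constant factor.

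Fix $a$. Call $a^*$ a *rival* if it differs from $a$ in every coordinate, and let $Z$ count the rivals in $\mathcal M$. By Lemma B.1 and symmetry, $\mathcal R(D)\ge\mathsf Q_a(Z\ge1)/2$.

1. *One rival.* Given $|\zeta_a|=h_\circ$, the count $|\zeta_{a^*}|$ is $\mathsf{Bin}\{n-h_\circ,h/(n-h)\}$. Its mean lies in $(h-w,h]$ and equals $h$ if $w=1$. Its variance is
$$s^2=\frac{n-h_\circ}{n-h}\cdot\frac{h(n-2h)}{n-h}\le v,$$
and $s^2\ge(v-1)/4$ for large $v$. In the latter case, all points of $H$ are within $2w\le5s$ of the mean. In both cases,
$$\mathsf Q_a(a^*\in\mathcal M)\ge cwv^{-1/2}. \tag{B.1}$$
If $J\le4$, the right side is at least $c\kappa$, and the proof is complete.

2. *Many rivals.* Let $J\ge5$. Then $v=1+h$, and all points of $H$ are at most $3h/2$. There are $(J-1)^p$ rivals, so $\mathsf EZ\ge c\kappa$ by (B.1), where expectations are now under $\mathsf Q_a$.

Take distinct rivals $a^*,a^{**}$ and a label selected by $a^{**}$ but not by $a^*$. Condition on the counts of all other labels selected by $a$, $a^*$ or $a^{**}$. These counts determine whether $a,a^*\in\mathcal M$. If all three vectors are to be in $\mathcal M$, the counts must sum to at most $9h/2$.

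The count of the chosen label is then binomial, with at least $n/10$ trials and a success probability between $h/(pn)$ and $1/2$. Its variance is at least $h/(20p)$, and $a^{**}\in\mathcal M$ for at most $w$ of its values. Hence
$$\mathsf Q_a(a^{**}\in\mathcal M\,|\,a^*\in\mathcal M)\le Cwh^{-1/2}.$$
It follows that $\mathsf EZ^2\le(1+C\kappa)\mathsf EZ$. By the Cauchy–Schwarz inequality,
$$\mathsf Q_a(Z\ge1)\ge\frac{(\mathsf EZ)^2}{\mathsf EZ^2}\ge\frac{c\kappa}{1+C\kappa}\ge c\min(\kappa,1).\qquad\square$$

### B.2 Two adjacent copies

When $n=2h-k$, the outliers are $k$ observations short of a full copy. They can borrow these from the tail of the good sample.

**Proof of Theorem 4.2(b).** Take $h_\circ=h$ and $\beta_\circ=\mu(1,\dots,1)'$. Draw the outlying regressors from $\Pi$, independently of the $\xi_j$. The regressors are then independent of the $y_i$ and carry no information. It suffices to consider randomized estimators of the location $\mu$.

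Let $b_1=\Phi^{-1}(1-1/h)$ and $\mathcal I=[b_1-1/b_1,b_1+1/b_1]$. We use two priors, both with $\zeta$ uniformly distributed, so that the order statistics $y_{(i)}$ are sufficient.

Under the first, $\mu=\mu_1$ is uniform on $[0,\Gamma]$, $a_1$ is independently uniform on $\mathcal I$, and $\xi_j$ is $\mathsf N(a_1,1)$ conditioned to be positive. Put $\mu_2=y_{(h)}+a_1$.

Under the second, $\mu=\mu_2$ is uniform on $[0,\Gamma]$, $a_2$ is independently uniform on $\mathcal I$, and $\xi_j$ is $\mathsf N(-a_2,1)$ conditioned to be negative. Put $\mu_1=y_{(h-k+1)}-a_2$.

Write $a_1=\mu_2-y_{(h)}$ and $a_2=y_{(h-k+1)}-\mu_1$ under both priors, and let $m_1=h$ and $m_2=h-k$. Under prior $l=1,2$, the joint density of $\mu_1$, $\mu_2$ and the order statistics is
$$f_l=\frac{h!\,(h-k)!\,b_1}{2\Gamma}\cdot\frac{1_{(0\le\mu_l\le\Gamma)}1_{(a_l\in\mathcal I)}}{\Phi(a_l)^{h-k}}\prod_{i\le m_l}\varphi(y_{(i)}-\mu_1)\prod_{i>m_l}\varphi(y_{(i)}-\mu_2).$$

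Let $\mathcal A$ be the set where $f_1>0$, $\mu_2\in[0,\Gamma]$ and $y_{(i)}-\mu_1\in\mathcal I$ for $h-k<i\le h$. On $\mathcal A$ we have $a_2\in\mathcal I$, and $0<\mu_2-y_{(i)}\le b_1+3/b_1$ for those $i$. Mills' ratio gives $h\{1-\Phi(b_1\mp1/b_1)\}\to e^{\pm1}$. Hence, on $\mathcal A$,
$$\frac{f_2}{f_1}\ge\Phi(b_1-1/b_1)^h\Big\{\frac{\varphi(b_1+3/b_1)}{\varphi(b_1-1/b_1)}\Big\}^k\to\exp(-e-4k).$$

Choose $\Gamma=h$, so that $\mu_2\in[0,\Gamma]$ with probability tending to one under the first prior. The remaining condition in $\mathcal A$ holds if exactly $k$ good errors lie in $\mathcal I$ and none lies above it. That probability tends to $\exp(-e)(e-e^{-1})^k/k!$. Thus $\liminf\int_{\mathcal A}\min(f_1,f_2)\ge2c_k$ for some $c_k>0$.

On $\mathcal A$ we also have $\mu_2-\mu_1\ge2(b_1-1/b_1)>2D$ for large $h$. Every estimate is then at least $D$ from one of $\mu_1,\mu_2$. The error probabilities under the two priors therefore sum to at least $\int_{\mathcal A}\min(f_1,f_2)$. □

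**Proof of Corollaries 4.3 and 4.4.** By Theorem 4.1, $\kappa\to0$ implies (i), and (i) implies (ii).

Suppose $\kappa$ is bounded away from zero along a subsequence. If $n\ge2h$ infinitely often along it, Theorem 4.2(a) excludes (ii). This proves the equivalence in Corollary 4.4, and its last claim follows from (3.1). If instead $n<2h$ and $w=1$, then $\kappa\le2^pv^{-1/2}$, so $v$ is bounded. Thus $2h-n$ is constant along a further subsequence, and Theorem 4.2(b) excludes (ii).

Finally, let $w=1$. If $\kappa\to0$, then $v\to\infty$ and $(n/h)^ph^{-1/2}\to0$, which gives (iii). Conversely, $\kappa\le(n/h)^ph^{-1/2}$ when $n\ge3h$, and $\kappa\le3^pv^{-1/2}$ otherwise. So (iii) implies $\kappa\to0$. For $p=1$, both lower bound constructions lie in the location-scale model. □

## C Proof for non-normal errors

By equivariance, take the location to be zero and the scale to be one. To handle ties, generate the good errors from uniform variables by the quantile transform, and define $\mathcal F$ through the two extreme uniforms. Lemmas A.1 and A.2 then hold unchanged. We regard $\nu$ as a measure on the line. Since $\lambda\ne1/2$, the quantities $v$, $h$ and $n$ have the same order.

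**Lemma C.1.** *Under the conditions of Theorem 4.5, $\max_{i\in\zeta}|\varepsilon_i|=\mathrm o_{\mathsf P}(\Lambda)$.*

*Proof.* Let $\alpha^+_k$ and $\alpha_k^-$ be the $(1-1/k)$ quantiles of $\varepsilon_i$ and $-\varepsilon_i$. Both diverge. Let $\alpha_k$ be the larger.

The event $\varepsilon_{1:h}\ge-\alpha_h^-$ has probability at least $(1-1/h)^h$. Given this event, $\varepsilon_{h:h}\ge\alpha^+_{3h}$ has probability at least $1-e^{-1/3}$ for large $h$. Assumption 4.1(i) therefore forces $\alpha^+_{3h}\le\{1+\mathrm o(1)\}\alpha_h^-$. Exchanging the tails, we get $\alpha_{3h}\le\{1+\mathrm o(1)\}\alpha_h$.

Since $h/n\to\lambda$, the sequence $h$ visits $[2k/3,k]$ for every large $k$. Hence $\alpha_{2k}\le\{1+\mathrm o(1)\}\alpha_k$, and iteration gives $\alpha_k=k^{\mathrm o(1)}$. Finally, $\mathsf P(\max_{i\in\zeta}|\varepsilon_i|>\alpha_{h^2})\le2/h$. □

**Proof of Theorem 4.5.** 1. *Existence.* By Assumption 4.1(ii), the sum of the top $\lfloor\Lambda\rfloor$ spacings of the good errors diverges in probability. With probability tending to one, one of them exceeds $2/\Lambda$. The same holds in the lower tail.

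Consider the interval joining the midpoints of two such spacings. It contains no outlier and omits at most $2\Lambda$ good observations. By Lemma C.1 its length is $\ell=\mathrm o_{\mathsf P}(\Lambda)$, so the margins of width $\ell/\Lambda^2$ are empty. Its endpoints diverge, so it contains any two fixed bounded intervals. Choose these at least one apart and with positive probability under the good law. The interval is then isolated with probability tending to one.

2. *A finite family.* Consider the finite values among the $\mathrm O(\Lambda)$ quantiles
$$\inf\{y:\nu(-\infty,y]\ge kh/(2\Lambda)\},\qquad k=1,2,\dots$$
On $\mathcal E$, a closed interval with at least $h/\Lambda$ observations has $\nu$-mass above $h/(2\Lambda)$, so it contains one of them. Every isolated interval therefore contains two quantiles $y^*$ and $y^*+\Delta$ with $\ell/\Lambda\le\Delta\le\ell$.

Move each endpoint to the nearest point of the grid $y^*+\Delta\Lambda^{-2}\mathbb Z$. Because the margins are empty, the set of observations in the interval is unchanged. Each endpoint has $\mathrm O(\Lambda^3)$ possible new positions, and there are $\mathrm O(\Lambda^2)$ pairs of quantiles. So every isolated interval contains the same observations as one of $\mathrm O(\Lambda^8)$ intervals that are fixed given $\mathcal F$.

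3. *Counting.* Suppose an isolated interval contains $Y\ge h^{1/3}$ outliers. Since $X+Y\le h$, we have $h-2-X\ge h^{1/3}/2$ for large $h$. Apply Lemma A.2 with $W=3\Lambda+2$ to each interval in the family. The probability that some isolated interval contains this many outliers is at most $4/n+\mathrm O(\Lambda^9h^{-1/6})=\mathrm o(1)$, uniformly in $\mathsf G$.

Outside this event, every isolated interval contains fewer than $h^{1/3}$ outliers and omits at most $h^{1/3}+3\Lambda$ good observations. Each of its two sub-intervals contains a good observation, since $h/\Lambda>h^{1/3}$. By Lemma C.1, its length and all errors in it are $\mathrm o_{\mathsf P}(\Lambda^2)$, uniformly over isolated intervals.

The sums of $1$, $\varepsilon_i$ and $\varepsilon_i^2$ over the interval and over $\zeta$ therefore differ by $\mathrm o_{\mathsf P}(h^{1/3}\Lambda^4)=\mathrm o_{\mathsf P}(h^{1/2})$. This gives (4.1). The Law of Large Numbers and the Central Limit Theorem for the good errors give (4.2). □
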